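# LIMITS OF SEMIDEFINITE PROGRAMMING IN MINIMAX REGRET ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear estimation of a deterministic vector under a weighted norm constraint. For every weighting matrix, the worst-case mean-squared error (MSE), as a function of the estimator, has an exact semidefinite programming (SDP) representation. We show that the worst-case *regret* in general has none, of any size. In dimension at least 24, this holds for the difference regret in almost every model. It holds for the ratio regret in almost every model with a 24-dimensional passband, once the upper norm bound is large. For a model used at least 24 times under a joint norm constraint, we obtain an exact criterion: a representation exists if and only if the identity, the weighting and the information matrix are linearly dependent. For the ratio regret, necessity again assumes a large upper bound. In all these negative cases, SDPs of bounded size cannot even approximate the regret arbitrarily well.

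## 1. INTRODUCTION

In the linear model $\mathbf y=\mathbf{Hx}+\mathbf w$ with deterministic $\mathbf x$, the MSE of a biased estimator depends on the unknown parameters. When a bound on a weighted norm $\|\mathbf x\|_{\mathbf T}$ is available, a standard remedy is to minimize the worst-case MSE. For linear estimators this is an SDP for every weighting $\mathbf T$ [2].

Two less conservative criteria compare the estimator with the best linear estimator that knows $\mathbf x$. Eldar, Ben-Tal and Nemirovski [3] minimized the worst-case *difference* of the two MSEs, and Eldar [1] minimized their worst-case *ratio*. Both papers assume that $\mathbf T$ commutes with the information matrix $\mathbf Q=\mathbf H^*\mathbf C_w^{-1}\mathbf H$. They derive explicit convex programs for $\mathbf T=\mathbf I$ and $\mathbf T=\mathbf Q$. This raises the question of whether the regret, like the MSE, has an exact semidefinite description for a general weighting.

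We show that it does not, even with arbitrarily many auxiliary variables and with coefficients that depend arbitrarily on the model. The cause is not computational hardness, since a proposed bound on either regret can be checked in polynomial time.

Our results concern the regret as a function of an unrestricted linear estimator, which is the usual meaning of semidefinite representability [4]. They do not exclude other algorithms. Nor do they exclude a program over a smaller class known to contain the optimum, such as the diagonal estimators that suffice in the commuting case [1].

The first convex semialgebraic sets without a semidefinite representation were found by Scheiderer [5]. Later examples include separable quantum states [6], copositive matrices [7] and some hyperbolicity cones [8]. We use Scheiderer's obstruction, in the elementary form given by Fawzi [6]. Our contribution is to locate it inside the regret problem. The noise variance makes the regret strongly convex in the estimator, and this curvature must be overcome. We do so by constructing an estimator with a three-parameter family of signals that are worst-case up to an error of sixth order.

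Section 2 formulates the problem. Section 3 gives exact representations when $\mathbf I,\mathbf Q,\mathbf T$ are linearly dependent. Section 4 states the two impossibility theorems, with their conditions on the dimension, the passband and the norm bounds, and reduces them to one proposition. That proposition is proved in Section 5, and examples follow in Section 6.

## 2. THE WORST-CASE REGRET

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, with the model

$$\mathbf y=\mathbf{Hx}+\mathbf w. \tag{1}$$

Here $\mathbf H$ is $n\times m$ of rank $m$, and $\mathbf w$ has zero mean and covariance $\mathbf C_w\succ0$. For Hermitian $\mathbf A$ we write $\mathbf A[\mathbf x]=\mathbf x^*\mathbf{Ax}$. The weighted norm is $\|\mathbf x\|_{\mathbf T}^2=\mathbf T[\mathbf x]$, with $\mathbf T\succ0$.

Let $V(\mathbf G)=\mathrm{Tr}(\mathbf G\mathbf C_w\mathbf G^*)$. The MSE of $\hat{\mathbf x}=\mathbf{Gy}$, and its minimum over $\mathbf G$ for known $\mathbf x$ [3], are

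$$\mathrm{MSE}=V(\mathbf G)+\|(\mathbf I-\mathbf{GH})\mathbf x\|^2,\qquad \mathrm{MSE}^o=\frac{\|\mathbf x\|^2}{1+\mathbf Q[\mathbf x]}. \tag{2}$$

For $0<M\le L$, the worst-case ratio and difference regrets are the convex functions

$$\mathcal R(\mathbf G)=\max_{M\le\|\mathbf x\|_{\mathbf T}\le L}\frac{\mathrm{MSE}}{\mathrm{MSE}^o},\qquad \mathcal D(\mathbf G)=\max_{\|\mathbf x\|_{\mathbf T}\le L}\left(\mathrm{MSE}-\mathrm{MSE}^o\right). \tag{3}$$

For $r>0$, define $\mathbf P_r=\mathbf Q+\mathbf T/r^2$ and

$$\mathbf A_r(\mathbf G)=r^2(\mathbf I-\mathbf{GH})^*(\mathbf I-\mathbf{GH})+V(\mathbf G)\mathbf T,\qquad f_r(\mathbf x)=\frac{\|\mathbf x\|^2\,\mathbf T[\mathbf x]}{\mathbf P_r[\mathbf x]}. \tag{4}$$

On $\|\mathbf x\|_{\mathbf T}=r$ we have $\mathrm{MSE}=\mathbf A_r(\mathbf G)[\mathbf x]/r^2$ and $\mathrm{MSE}^o=f_r(\mathbf x)/r^2$. Along each ray, both objectives in (3) are convex in $r^2$, so only the extreme radii matter. Write $\mathbf A\le f$ when $\mathbf A[\mathbf x]\le f(\mathbf x)$ for all $\mathbf x\ne0$. Then

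$$\mathcal R(\mathbf G)\le\gamma\iff \mathbf A_r(\mathbf G)\le\gamma f_r\ \text{ for } r=M,L, \tag{5}$$

$$\mathcal D(\mathbf G)\le\delta\iff V(\mathbf G)\le\delta\ \text{ and }\ \mathbf A_L(\mathbf G)-\delta\mathbf T\le f_L. \tag{6}$$

By homogeneity, $\mathbf A\le\gamma f_r$ fails exactly when $\mathbf A[\mathbf x]\mathbf P_r[\mathbf x]-\gamma\|\mathbf x\|^2\mathbf T[\mathbf x]=1$ has a solution. Grigoriev and Pasechnik [9] showed that an equation of fixed degree in a fixed number of rational quadratic forms can be tested for real solutions in polynomial time. For rational data, (5) and (6) can therefore be checked in polynomial time.

A set $\mathcal C$ has a *semidefinite representation of size $k$* if

$$\mathcal C=\{\mathbf u:\ \Lambda(\mathbf u,\mathbf s)\succeq0\text{ for some }\mathbf s\},$$

where $\Lambda$ is an affine map into the real symmetric $k\times k$ matrices. Any finite system of linear, second-order cone and Hermitian matrix inequalities can be written in this way. A function is *representable* if its epigraph has such a representation.

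We call a function *strongly nonrepresentable* if there is a bounded set on which it is not a uniform limit of representable functions of bounded size. In particular, such a function is not representable.

By Schur's lemma, the constraint $\mathbf A_r(\mathbf G)\preceq\mathbf A$ is representable in $(\mathbf G,\mathbf A)$. The worst-case MSE is at most $\delta$ exactly when $\mathbf A_L(\mathbf G)\preceq\delta\mathbf T$, so it is always representable. The difficulty with the regret lies in $f_r$.

## 3. EXACT REPRESENTATION FOR SOME CHOICES OF T

Our first theorem covers $\mathbf T=\mathbf I$, $\mathbf T=\mathbf Q$ and their linear combinations. It also covers every $\mathbf T$ when $\mathbf Q$ is a multiple of the identity.

**Theorem 1** *In the model (1), suppose that $\mathbf I,\mathbf Q,\mathbf T$ are linearly dependent, and that $m\ge3$ if $\mathbb F=\mathbb R$. Then $\mathcal R$ and $\mathcal D$ are representable for all $0<M\le L$.*

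*Proof.* The matrices $\mathbf I$ and $\mathbf T$ are real combinations of $\mathbf P_r$ and one further Hermitian matrix. Expanding the product in (4) gives

$$f_r(\mathbf x)=\mathbf K[\mathbf x]\pm\mathbf N[\mathbf x]^2/\mathbf P_r[\mathbf x]$$

for some Hermitian $\mathbf K,\mathbf N$. Since $\mathcal R\ge1$, it suffices by (5) and (6) to represent $\mathbf A\le\gamma f_r$ for $\gamma\ge1$. Put $\mathbf Y=\gamma\mathbf K-\mathbf A$.

With the minus sign, the condition says that $\mathbf Y+2t\gamma\mathbf N+t^2\gamma\mathbf P_r\succeq0$ for all real $t$. A quadratic matrix polynomial that is positive semidefinite on the real line factors as $(\mathbf R_0+t\mathbf R_1)^*(\mathbf R_0+t\mathbf R_1)$ [10]. The condition is thus equivalent to

$$\begin{bmatrix}\mathbf Y&\gamma\mathbf N+\mathbf W\\ \gamma\mathbf N-\mathbf W&\gamma\mathbf P_r\end{bmatrix}\succeq0\quad\text{for some }\mathbf W=-\mathbf W^*.$$

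With the plus sign, consider the set of points $(\mathbf N[\mathbf x],\mathbf Y[\mathbf x])$ with $\mathbf P_r[\mathbf x]=1$. It is convex, by the Toeplitz–Hausdorff theorem over $\mathbb C$ and by Brickman's theorem [11] over $\mathbb R$. The condition says that it misses the open convex set $\{(s,y):y<-\gamma s^2\}$. This holds exactly when it lies on or above a tangent to the parabola, that is, when

$$\mathbf Y+2\mu\mathbf N-\nu\mathbf P_r\succeq0,\qquad\begin{bmatrix}\nu&\mu\\ \mu&\gamma\end{bmatrix}\succeq0$$

for some real $\mu,\nu$. ∎

## 4. GENERAL WEIGHTINGS

For the ratio regret we need one definition. Consider the gains $g_1(\mathbf x)=\mathbf Q[\mathbf x]/\|\mathbf x\|^2$ and $g_2(\mathbf x)=\mathbf Q[\mathbf x]/\mathbf T[\mathbf x]$, with maxima $\bar g_1$ and $\bar g_2$. A *passband* is a subspace whose nonzero vectors satisfy

$$g_1(\mathbf x)/\bar g_1+g_2(\mathbf x)/\bar g_2>1. \tag{7}$$

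It is enough that both gains drop by less than 3 dB on the subspace. The pairs $(\mathbf Q,\mathbf T)$ with a passband of a given dimension form an open set.

We say that a statement holds *for large $L$* if for every $M_0>0$ there is an $L_0$, depending on the model and on $M_0$, such that it holds whenever $L\ge L_0$ and $M_0\le M\le L$.

**Theorem 2** *Consider the model (1) with $m\ge24$.*

1. *For each $L>0$, the difference regret $\mathcal D$ is strongly nonrepresentable for almost every pair $(\mathbf Q,\mathbf T)$.*
2. *For almost every pair $(\mathbf Q,\mathbf T)$ with a passband of dimension 24, the ratio regret $\mathcal R$ is strongly nonrepresentable for large $L$.*

*In each part, the conclusion holds on an open dense subset of the pairs considered.*

When the model is used repeatedly, neither genericity nor a passband is needed, and Theorem 1 turns out to be sharp.

**Theorem 3** *Let $d\ge24$ unknown vectors be observed through the same model (1), with uncorrelated noises and a joint norm constraint. That is, replace $\mathbf H,\mathbf C_w,\mathbf T$ by $\mathbf I_d\otimes\mathbf H$, $\mathbf I_d\otimes\mathbf C_w$, $\mathbf I_d\otimes\mathbf T$.*

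1. *If $\mathbf I,\mathbf Q,\mathbf T$ are linearly dependent, then $\mathcal R$ and $\mathcal D$ are representable for all $0<M\le L$.*
2. *Otherwise $\mathcal D$ is strongly nonrepresentable for every $L$, and $\mathcal R$ is strongly nonrepresentable for large $L$.*

We have not optimized the number 24. We also do not know whether the passband and large-$L$ conditions can be removed.

### 4.1 A Sufficient Condition

Let $\mathbf T,\mathbf P\succ0$. A *splitting* of $(\mathbf T,\mathbf P)$ consists of positive numbers $\alpha,\alpha',\beta,\beta'$ and matrices $\mathbf E,\mathbf F\succ0$ with

$$\mathbf I=\alpha\mathbf P+\alpha'\mathbf E,\qquad\mathbf T=\beta\mathbf P+\beta'\mathbf F. \tag{8}$$

The splitting is *short* if $\alpha'\beta'<\alpha\beta$. It is *rich* if $\mathbf E-\mathbf F$ is nonsingular and there is a matrix $\mathbf X$ with 12 independent columns such that

- $\mathbf X^*(\mathbf E-\mathbf F)\mathbf X=\mathbf 0$, and
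- $\mathbf X^*(\mathbf F-\mathbf P)\mathbf X$ has at least two positive and two negative eigenvalues.

In a rich splitting, $(\mathbf E-\mathbf F)\mathbf X$ has full column rank. Hence the derivative of $\mathbf X\mapsto\mathbf X^*(\mathbf E-\mathbf F)\mathbf X$ maps onto the Hermitian $12\times12$ matrices. By the implicit function theorem, the same four numbers give a rich splitting of every nearby pair.

**Proposition 1** *In the model (1):*

1. *If $(\mathbf T,\mathbf P_L)$ has a rich splitting, then $\mathcal D$ is strongly nonrepresentable.*
2. *If $(\mathbf T,\mathbf Q)$ has a short rich splitting, then $\mathcal R$ is strongly nonrepresentable for large $L$.*

### 4.2 Proof of Theorem 2

The pairs with a rich splitting form an open semialgebraic set, as do the pairs with a short rich splitting and the pairs with a 24-dimensional passband. A semialgebraic set with empty interior has measure zero. It therefore suffices to prove density.

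For part 1, let $\mathbf P=\mathbf P_L$ and let $\mathcal U$ be any subspace of dimension 24. Choose $\alpha,\beta>0$ so that $\tilde{\mathbf E}=\mathbf I-\alpha\mathbf P$ and $\tilde{\mathbf F}=\mathbf T-\beta\mathbf P$ are positive definite. We may perturb $\tilde{\mathbf E},\tilde{\mathbf F},\mathbf P$ independently, because a congruence close to the identity then restores $\alpha\mathbf P+\tilde{\mathbf E}=\mathbf I$.

First perturb $\tilde{\mathbf E}$ so that the generalized eigenvalues of $(\tilde{\mathbf E},\tilde{\mathbf F})$ on $\mathcal U$ are distinct. Choose $\theta$ strictly between the two middle ones, with $\tilde{\mathbf E}-\theta\tilde{\mathbf F}$ nonsingular on the whole space. This form has signature $(12,12)$ on $\mathcal U$, so it vanishes on a 12-dimensional subspace $\mathcal X\subset\mathcal U$.

Next perturb $\mathbf P$ so that the generalized eigenvalues of $(\tilde{\mathbf F},\mathbf P)$ on $\mathcal X$ are distinct. Choose $\beta'$ strictly between the two middle ones, and put $\alpha'=\theta\beta'$. Then $\mathbf E=\tilde{\mathbf E}/\alpha'$ and $\mathbf F=\tilde{\mathbf F}/\beta'$ give a rich splitting, with $\mathbf X$ a basis of $\mathcal X$.

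For part 2, let $\mathbf P=\mathbf Q$ and let $\mathcal U$ be the passband. With $\alpha=1/\bar g_1$ and $\beta=1/\bar g_2$, condition (7) reads

$$\tilde{\mathbf E}[\mathbf x]\,\tilde{\mathbf F}[\mathbf x]<\alpha\beta\,\mathbf P[\mathbf x]^2,\qquad \mathbf 0\ne\mathbf x\in\mathcal U. \tag{9}$$

Decrease $\alpha,\beta$ slightly to make $\tilde{\mathbf E},\tilde{\mathbf F}\succ0$, and proceed as above. Inequality (9) survives these small changes. Since $\mathbf F-\mathbf P$ is indefinite on $\mathcal X$, some nonzero $\mathbf x\in\mathcal X$ has $\mathbf E[\mathbf x]=\mathbf F[\mathbf x]=\mathbf P[\mathbf x]$. At this vector, (9) gives $\alpha'\beta'<\alpha\beta$. ∎

### 4.3 Proof of Theorem 3

Part 1 follows from Theorem 1. For part 2, let $\mathbf P$ be either $\mathbf P_L$ or $\mathbf Q$ for a single use of the model, and set

$$\mathcal W=\{(\|\mathbf x\|^2,\mathbf T[\mathbf x]):\ \mathbf x\in\mathbb C^m,\ \mathbf P[\mathbf x]=1\}.$$

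This set is compact, and convex by the Toeplitz–Hausdorff theorem. It has interior points because $\mathbf I,\mathbf T,\mathbf P$ are independent. In the repeated model, each of its points is attained by a vector over $\mathbb F$ supported on at most two uses. In the real case, take the real and imaginary parts of $\mathbf x$.

Let $\alpha_*,\beta_*>0$ be the minima of the two coordinates on $\mathcal W$. Choose an interior point $(a,b)$ with $a$ so close to $\alpha_*$ that $(a-\alpha_*)(b-\beta_*)<\alpha_*\beta_*$. Take $\alpha,\beta$ slightly below $\alpha_*,\beta_*$, and put $\alpha'=a-\alpha$ and $\beta'=b-\beta$. This defines a short splitting. After a small change of $a$, the matrix $\mathbf E-\mathbf F$ is nonsingular.

For $s$ near 1, the point $(\alpha+s\alpha',\beta+s\beta')$ lies in $\mathcal W$. A vector attaining it has $\mathbf E[\mathbf x]=\mathbf F[\mathbf x]=s\mathbf P[\mathbf x]$. Place six such vectors with $s>1$ and six with $s<1$ on twelve disjoint pairs of uses. They form the columns of the required matrix $\mathbf X$, and Proposition 1 applies. ∎

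## 5. PROOF OF PROPOSITION 1

We first describe a family of matrices that no semidefinite representation of fixed size can produce. We then recover these matrices as limits of slacks in the regret constraints.

### 5.1 A Family of Positive Polynomials

A matrix has *psd rank* at most $k$ if its entries are $\mathrm{Tr}(\mathbf Y_i\mathbf Z_j)$ for real positive semidefinite $k\times k$ matrices $\mathbf Y_i,\mathbf Z_j$. We use the following form of the factorization theorem of [12].

**(F)** *Let $\mathcal C$ have a representation of size $k$. If $\mathbf u_i\in\mathcal C$ and the affine functions $\ell_j$ are nonnegative on $\mathcal C$, then $(\ell_j(\mathbf u_i))$ has psd rank at most $k+1$.*

Indeed, restrict $\Lambda$ to the affine hull of its feasible set and remove the common kernel. The resulting inequality is strictly feasible, so duality gives $\ell_j=\mathrm{Tr}(\mathbf Z_j\Lambda)+c_j$ with $\mathbf Z_j\succeq0$ and $c_j\ge0$.

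For $\mathbf z=(z_0,z_1,z_2)\in\mathbb R^3$, let $\omega(\mathbf z)=\prod_i(1+z_i^2)$. Let $\mathcal P$ be the set of real polynomials $p$ of degree at most two in each $z_i$ with $\inf p/\omega>0$.

The next lemma combines the argument of Scheiderer [5] and Fawzi [6] with a rescaling of the factors in the spirit of [13].

**Lemma 1** *For every $k$ there are finitely many $p_i\in\mathcal P$ and $\mathbf z_j\in[0,1]^3$ such that $(p_i(\mathbf z_j))$ is not a limit of matrices of psd rank at most $k$.*

*Proof.* Any factorization can be rescaled so that $\mathrm{Tr}\,\mathbf Y_i\le k$ and $\mathrm{Tr}\,\mathbf Z_j$ is at most the largest entry of the matrix. To see this, restrict to the range of $\sum_i\mathbf Y_i$. Apply a congruence that turns the convex combination of the $\mathbf Y_i$ with the largest determinant into $\mathbf I$, and apply the dual congruence to the $\mathbf Z_j$. Maximality gives $\mathrm{Tr}(\mathbf Y_i-\mathbf I)\le0$, and $\mathrm{Tr}\,\mathbf Z_j$ is an average of entries.

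Suppose that the lemma fails for some $k$. Let $\|p\|$ denote the maximum of $p$ on $[0,1]^3$. By the trace bounds, every finite matrix $(p_i(\mathbf z_j))$ with $\|p_i\|=1$ has an exact factorization with $\mathrm{Tr}\,\mathbf Y_i\le k$ and $\mathrm{Tr}\,\mathbf Z_j\le1$. Tychonoff's theorem then gives factors with the same bounds such that

$$p(\mathbf z)=\mathrm{Tr}(\mathbf Y_p\mathbf Z_{\mathbf z})\quad\text{for all }\mathbf z\in[0,1]^3\text{ and all }p\in\mathcal P\text{ with }\|p\|=1.$$

Fix the $\mathbf Y_p$. The pairs $(p,\mathbf Y_p)$ span a finite-dimensional space, so these conditions on $(\mathbf z,\mathbf Z_{\mathbf z})$ reduce to finitely many polynomial equations. A semialgebraic set with nonempty fibers has a semialgebraic section, and a semialgebraic function is smooth outside a proper algebraic set (see [6, Section 2.3]). We may therefore take $\mathbf Z_{\mathbf z}=\mathbf R(\mathbf z)\mathbf R(\mathbf z)^T$, with $\mathbf R$ smooth on a closed ball about an interior point $\mathbf z^\circ$.

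On this ball, every $p\in\mathcal P$ is a sum of $k^2$ squares, namely those of the entries of $\|p\|^{1/2}\mathbf Y_{p/\|p\|}^{1/2}\mathbf R(\mathbf z)$. These entries have fourth derivatives bounded by $C\|p\|^{1/2}$, with $C$ independent of $p$.

The Choi–Lam polynomial

$$\chi(\mathbf z)=1+z_0^2z_1^2+z_0^2z_2^2+z_1^2z_2^2-4z_0z_1z_2$$

is nonnegative and is not a sum of squares of polynomials [14]. The polynomial $p_\epsilon(\mathbf z)=(\chi+\epsilon\omega)((\mathbf z-\mathbf z^\circ)/\epsilon)$ belongs to $\mathcal P$, and $\|p_\epsilon\|=O(\epsilon^{-5})$.

Undoing the change of variables writes $\chi+\epsilon\omega$, on the unit ball, as a sum of $k^2$ squares of functions with fourth derivatives $O(\epsilon^{3/2})$. These functions are bounded, and each is within $o(1)$ of its cubic Taylor polynomial. Along a subsequence they converge to cubic polynomials whose squares sum to $\chi$, a contradiction. ∎

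### 5.2 Nearly Worst-Case Signals

Fix a rich splitting of $(\mathbf T,\mathbf P)$, and let $f(\mathbf x)=\|\mathbf x\|^2\mathbf T[\mathbf x]/\mathbf P[\mathbf x]$. Write $\boldsymbol\xi\in\mathbb F^{12}$ as $(\boldsymbol\xi_0,\boldsymbol\xi_1,\boldsymbol\xi_2)$ with $\boldsymbol\xi_i\in\mathbb F^4$, and define

$$\mathbf J\boldsymbol\xi=(\boldsymbol\xi_0+\boldsymbol\xi_1,\ \boldsymbol\xi_1+\boldsymbol\xi_2,\ \boldsymbol\xi_2),\qquad q(\mathbf v)=\mathrm{Re}(\bar v_0v_3-\bar v_1v_2)\quad(\mathbf v\in\mathbb F^4).$$

**Lemma 2** *There is a matrix $\mathbf X=[\mathbf X_0\ \mathbf X_1\ \mathbf X_2]$ of rank 12, with four columns in each block, such that*

$$\mathbf X^*\mathbf{EX}=\mathbf J^*\mathbf X^*\mathbf{FXJ},\qquad(\mathbf F-\mathbf P)[\mathbf X_0\mathbf v]=q(\mathbf v). \tag{10}$$

*Proof.* Take $\mathbf X$ from the definition of richness. Change the basis of its range so that $\mathbf X_0^*(\mathbf F-\mathbf P)\mathbf X_0$ has signature $(2,2)$.

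Let $\mathbf J_\eta=\mathbf I+\eta(\mathbf J-\mathbf I)$. The equation $\mathbf X^*\mathbf{EX}-\mathbf J_\eta^*\mathbf X^*\mathbf{FXJ}_\eta=\mathbf 0$ holds at $\eta=0$, where its derivative in $\mathbf X$ is onto. For a small $\eta>0$ it therefore has a nearby solution, with the same rank and signature.

Since $q$ has signature $(2,2)$, some invertible $\mathbf U$ gives $(\mathbf F-\mathbf P)[\mathbf X_0\mathbf{Uv}]=q(\mathbf v)$. The matrix $\mathbf D=\mathrm{diag}(\mathbf U,\eta^{-1}\mathbf U,\eta^{-2}\mathbf U)$ satisfies $\mathbf J_\eta\mathbf D=\mathbf{DJ}$, so $\mathbf{XD}$ satisfies (10). ∎

Give $\mathbb F^{12}$ the inner product $\langle\cdot,\cdot\rangle$ and the norm $|\cdot|$ defined by $\mathbf X^*\mathbf{FX}$. For $\mathbf x\in\mathbb F^m$, let $\mathbf X\boldsymbol\xi$ and $\mathbf X\boldsymbol\xi'$ be its $\mathbf F$-orthogonal and $\mathbf E$-orthogonal projections onto the range of $\mathbf X$. Both $\boldsymbol\xi$ and $\boldsymbol\xi'$ are linear in $\mathbf x$, and they coincide on that range. Define a Hermitian matrix $\mathbf S$ by

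$$\mathbf S[\mathbf x]=\mathrm{Re}\langle\mathbf J\boldsymbol\xi',\boldsymbol\xi\rangle.$$

We have $\mathbf F[\mathbf x]=|\boldsymbol\xi|^2+\mathbf F[\mathbf x-\mathbf X\boldsymbol\xi]$, and (10) gives $\mathbf E[\mathbf x]\ge|\mathbf J\boldsymbol\xi'|^2$. Hence

$$\mathbf E[\mathbf x]\mathbf F[\mathbf x]-\mathbf S[\mathbf x]^2\ \ge\ \mathbf E[\mathbf x]\,\mathbf F[\mathbf x-\mathbf X\boldsymbol\xi]+|\boldsymbol\xi|^2\min_{\tau\in\mathbb R}|\mathbf J\boldsymbol\xi'-(1+\tau)\boldsymbol\xi|^2, \tag{11}$$

with equality on the range of $\mathbf X$. Since $\mathbf J$ fixes $(\mathbf v,\mathbf 0,\mathbf 0)$, we also have

$$(\mathbf S-\mathbf P)[\mathbf X_0\mathbf v]=q(\mathbf v). \tag{12}$$

Now set

$$\mathbf A^\circ=(\alpha\beta-\alpha'\beta')\mathbf P+\alpha'\beta\,\mathbf E+\alpha\beta'\,\mathbf F+2\alpha'\beta'\,\mathbf S.$$

Substituting (8) into $f$ gives the identity

$$\psi(\mathbf x):=f(\mathbf x)-\mathbf A^\circ[\mathbf x]=\frac{\alpha'\beta'}{\mathbf P[\mathbf x]}\Big\{\mathbf E[\mathbf x]\mathbf F[\mathbf x]-\mathbf S[\mathbf x]^2+(\mathbf S[\mathbf x]-\mathbf P[\mathbf x])^2\Big\}. \tag{13}$$

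By (11), $\psi\ge0$. If the splitting is short, then

$$\alpha'\beta\,\mathbf E[\mathbf x]+\alpha\beta'\,\mathbf F[\mathbf x]\ge2\sqrt{\alpha\beta\alpha'\beta'}\,|\mathbf S[\mathbf x]|\ge2\alpha'\beta'|\mathbf S[\mathbf x]|,$$

and therefore

$$\mathbf A^\circ\succeq(\alpha\beta-\alpha'\beta')\mathbf P\succ0. \tag{14}$$

The next lemma is the central step. It realizes every $p\in\mathcal P$ by an admissible perturbation of $\mathbf A^\circ$.

**Lemma 3** *There are Hermitian matrices $\Delta_{p,\rho}$ for $p\in\mathcal P$, and vectors $\mathbf x_{\mathbf z,\rho}$ for $\mathbf z\in\mathbb R^3$, with the following properties as $\rho\downarrow0$ for fixed $p$ and $\mathbf z$.*

1. *$\|\Delta_{p,\rho}\|=O(\rho^{-2})$, and $\mathbf x_{\mathbf z,\rho}$ has a nonzero limit.*
2. *$\psi(\mathbf x_{\mathbf z,\rho})=O(\rho^6)$ and $\Delta_{p,\rho}[\mathbf x_{\mathbf z,\rho}]\to p(\mathbf z)$.*
3. *For some $c_p>0$ and all small $\rho$, every unit vector $\mathbf x$ satisfies $\psi(\mathbf x)+\rho^5\Delta_{p,\rho}[\mathbf x]\ge c_p\rho^5$.*

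*Proof.* Let $\mathbf v(\mathbf z)=(1,z_1,z_2,z_1z_2)$. The vector $(\mathbf v(\mathbf z),z_0\mathbf v(\mathbf z))$ lists the eight multilinear monomials and has squared norm $\omega(\mathbf z)$. Thus

$$p(\mathbf z)=\mathbf W[(\mathbf v(\mathbf z),z_0\mathbf v(\mathbf z))]$$

for some real symmetric $8\times8$ matrix $\mathbf W$. We claim that $\mathbf W$ is positive at all nonzero points of

$$\mathcal Z=\{(c_0\mathbf v,c_1\mathbf v):\ c_0,c_1\in\mathbb R,\ \mathbf v\in\mathbb F^4,\ q(\mathbf v)=0\}.$$

Over $\mathbb R$, multiples of the monomial vectors are dense in $\mathcal Z$, and the claim follows from $\inf p/\omega>0$. Over $\mathbb C$, the values of $q(\mathrm{Re}\,e^{i\phi}\mathbf v)$ at $\phi=0$ and $\phi=\pi/2$ sum to $q(\mathbf v)=0$. After a change of phase we may therefore assume $q(\mathrm{Re}\,\mathbf v)=q(\mathrm{Im}\,\mathbf v)=0$. The form $\mathbf W$ is the sum of its values on the real and imaginary parts, so the claim follows from the real case.

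Define

$$\Delta_{p,\rho}[\mathbf x]=\mathbf W[(\boldsymbol\xi_0,\boldsymbol\xi_1/\rho)].$$

To construct $\mathbf x_{\mathbf z,\rho}$, put $\mathbf v=\mathbf v(\mathbf z)+(0,0,0,s)$ with $s$ real, and let

$$\boldsymbol\xi=(\mathbf v,\ \rho z_0\mathbf v,\ \rho^2z_0^2\mathbf v),\qquad\mathbf x=\mathbf X\boldsymbol\xi.$$

At $\rho=0$, equation (12) gives $(\mathbf S-\mathbf P)[\mathbf x]=s$. By the implicit function theorem, some $s=s(\rho)\to0$ makes $(\mathbf S-\mathbf P)[\mathbf x]=0$. Let $\mathbf x_{\mathbf z,\rho}$ be the resulting vector. Then

$$\mathbf J\boldsymbol\xi-(1+\rho z_0)\boldsymbol\xi=(\mathbf 0,\mathbf 0,-\rho^3z_0^3\mathbf v).$$

Equality in (11), together with (13), gives $\psi(\mathbf x_{\mathbf z,\rho})=O(\rho^6)$. Also $\Delta_{p,\rho}[\mathbf x_{\mathbf z,\rho}]=\mathbf W[(\mathbf v,z_0\mathbf v)]\to p(\mathbf z)$. This proves properties 1 and 2.

If property 3 fails, there is a sequence $\rho\to0$, with unit vectors $\mathbf x$, along which

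$$\limsup\Delta_{p,\rho}[\mathbf x]\le0,\qquad\psi(\mathbf x)=O(\rho^3). \tag{15}$$

By (13) and the first term in (11), $\mathbf x=\mathbf X\boldsymbol\xi+O(\rho^{3/2})$. Hence $\boldsymbol\xi'=\boldsymbol\xi+O(\rho^{3/2})$, and $|\boldsymbol\xi|$ is bounded above and away from zero. The second term in (11) then provides a bounded real $\tau$ with

$$\boldsymbol\xi_1=\tau\boldsymbol\xi_0+O(\rho^{3/2}),\qquad\boldsymbol\xi_2=\tau\boldsymbol\xi_1+O(\rho^{3/2}),\qquad\tau\boldsymbol\xi_2=O(\rho^{3/2}).$$

The first two relations keep $\boldsymbol\xi_0$ away from zero. All three give $\tau^3\boldsymbol\xi_0\to\mathbf 0$, so $\tau\to0$. Along a subsequence, $\boldsymbol\xi_0\to\mathbf v\ne\mathbf 0$ and $\mathbf x\to\mathbf X_0\mathbf v$. Since $(\mathbf S-\mathbf P)[\mathbf x]\to0$ by (13), equation (12) yields $q(\mathbf v)=0$.

With $t=\tau/\rho$, we have

$$(\boldsymbol\xi_0,\boldsymbol\xi_1/\rho)=(\boldsymbol\xi_0,t\boldsymbol\xi_0)+O(\rho^{1/2}).$$

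After division by $\sqrt{1+t^2}\ge1$, a further subsequence converges to a nonzero point of $\mathcal Z$. Along it $\liminf\Delta_{p,\rho}[\mathbf x]>0$, contradicting (15). ∎

### 5.3 From Matrices to Estimators

The estimator enters (5) and (6) quadratically. The powers of $\rho$ in Lemma 3 make the quadratic terms negligible.

**Lemma 4** *Let $\Psi$ be a polynomial map of degree at most two from a real Euclidean space to the Hermitian $m\times m$ matrices, with $\Psi(\mathbf u)[\mathbf x]$ convex in $\mathbf u$ for each $\mathbf x$. Suppose that $\Psi(\mathbf u_0)=\mathbf A^\circ$ and that the derivative $\Psi'(\mathbf u_0)$ is onto. Let $\mathcal N$ be a neighborhood of $\mathbf u_0$, and put*

$$\mathcal C(\epsilon)=\{\mathbf u:\ \Psi(\mathbf u)-\epsilon\mathbf I\le f\}.$$

*Then for every $k$ there is an $\epsilon>0$ such that no set $\mathcal C$ with a representation of size $k$ satisfies*

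$$\mathcal C(0)\cap\mathcal N\subset\mathcal C\subset\mathcal C(\epsilon). \tag{16}$$

*Proof.* Suppose that for every $\rho>0$ some $\mathcal C_\rho$ of size $k$ satisfies (16) with $\epsilon=\rho^6$. Using a linear right inverse of $\Psi'(\mathbf u_0)$, choose $\mathbf u_{p,\rho}=\mathbf u_0+O(\rho^3)$ with

$$\Psi'(\mathbf u_0)(\mathbf u_{p,\rho}-\mathbf u_0)=-\rho^5\Delta_{p,\rho}.$$

Then $\Psi(\mathbf u_{p,\rho})=\mathbf A^\circ-\rho^5\Delta_{p,\rho}+O(\rho^6)$. Property 3 of Lemma 3 shows that $\mathbf u_{p,\rho}\in\mathcal C(0)\cap\mathcal N\subset\mathcal C_\rho$ for small $\rho$.

With $\mathbf x=\mathbf x_{\mathbf z,\rho}$, define the affine function

$$\ell_{\mathbf z,\rho}(\mathbf u)=\rho^{-5}\Big\{\psi(\mathbf x)+\rho^6\|\mathbf x\|^2-\big(\Psi'(\mathbf u_0)(\mathbf u-\mathbf u_0)\big)[\mathbf x]\Big\}.$$

A convex function lies above its linearization, so $\ell_{\mathbf z,\rho}\ge0$ on $\mathcal C(\rho^6)\supset\mathcal C_\rho$. By properties 1 and 2,

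$$\ell_{\mathbf z,\rho}(\mathbf u_{p,\rho})=\Delta_{p,\rho}[\mathbf x]+O(\rho)\to p(\mathbf z).$$

By (F), every finite matrix $(p_i(\mathbf z_j))$ is then a limit of matrices of psd rank at most $k+1$. This contradicts Lemma 1. ∎

It remains to find an estimator at which Lemma 4 applies. For an $m\times m$ matrix $\mathbf B$, let

$$\mathbf G_{\mathbf B}=(\mathbf I-\mathbf B)\mathbf Q^{-1}\mathbf H^*\mathbf C_w^{-1}.$$

Then $\mathbf I-\mathbf G_{\mathbf B}\mathbf H=\mathbf B$ and $V(\mathbf G_{\mathbf B})=\mathrm{Tr}\big((\mathbf I-\mathbf B)\mathbf Q^{-1}(\mathbf I-\mathbf B)^*\big)$. If $\mathbf B\succ0$ and $\Delta$ is Hermitian, the derivative of $\mathbf A_L(\mathbf G_{\mathbf B})$ in the direction $\dot{\mathbf B}=\mathbf B^{-1}\Delta/(2L^2)$ is

$$\Delta+\dot V\,\mathbf T, \tag{17}$$

where $\dot V$ is the derivative of $V(\mathbf G_{\mathbf B})$ in that direction.

*Proof of Proposition 1, part 1.* Take $\mathbf P=\mathbf P_L$, $\mathbf u=(\mathbf G,\delta)$ and $\Psi(\mathbf u)=\mathbf A_L(\mathbf G)-\delta\mathbf T$. Choose $c>0$ with $\mathbf A^\circ+c\mathbf T\succ0$, and set

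$$\mathbf B=(\mathbf A^\circ+c\mathbf T)^{1/2}/L,\qquad\mathbf u_0=\big(\mathbf G_{\mathbf B},\,V(\mathbf G_{\mathbf B})+c\big).$$

Then $\Psi(\mathbf u_0)=\mathbf A^\circ$. The derivative is onto, because a change of $\delta$ cancels $\dot V$ in (17). Near $\mathbf u_0$ we have $V(\mathbf G)<\delta$, so by (6) the epigraph of $\mathcal D$ coincides there with $\mathcal C(0)$.

Let $\mathcal B$ be a box centered at $\mathbf G_{\mathbf B}$. Suppose that a representable function $\tilde{\mathcal D}$ is within $\eta$ of $\mathcal D$ on $\mathcal B$. The set

$$\{(\mathbf G,\delta):\ \mathbf G\in\mathcal B,\ \tilde{\mathcal D}(\mathbf G)\le\delta+\eta\}$$

satisfies (16) with $\epsilon=2\eta\|\mathbf T\|$ and a fixed $\mathcal N$. The box adds only a fixed amount to the size. By Lemma 4, the size of $\tilde{\mathcal D}$ cannot stay bounded as $\eta\to0$.

*Proof of part 2.* Put $c=\alpha\beta-\alpha'\beta'>0$, $s_0=\mathrm{Tr}(\mathbf Q^{-1})$ and $\kappa=\max\mathbf T[\mathbf x]/\mathbf Q[\mathbf x]$. Fix

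$$\gamma>\frac{2s_0}{c}\max\{\kappa,\ \kappa^2/M_0^2\}. \tag{18}$$

When $L$ is large, the same four numbers give a short rich splitting of $(\mathbf T,\mathbf P_L)$. Its matrix $\mathbf A^\circ$ satisfies $c\mathbf Q\preceq\mathbf A^\circ\preceq\kappa\mathbf I$, by (13) and (14). For $0\le s\le s_0$, we therefore have

$$\tfrac12\gamma c\,\mathbf Q\preceq\gamma\mathbf A^\circ-s\mathbf T\preceq\gamma\kappa\,\mathbf I. \tag{19}$$

Let $\mathbf B_s=(\gamma\mathbf A^\circ-s\mathbf T)^{1/2}/L$. If $L^2\ge\gamma\kappa$, then $0\prec\mathbf B_s\preceq\mathbf I$. Thus $s\mapsto V(\mathbf G_{\mathbf B_s})$ maps $[0,s_0]$ continuously into itself and has a fixed point. Let $\mathbf B$ be the corresponding matrix, and let $\mathbf G_0=\mathbf G_{\mathbf B}$.

The map $\Psi(\mathbf G)=\mathbf A_L(\mathbf G)/\gamma$ satisfies $\Psi(\mathbf G_0)=\mathbf A^\circ$. By (19), $\|\mathbf B^{-1}\|=O(L)$, so $\dot V=O(\|\Delta\|/L)$ in (17). Hence $\Psi'(\mathbf G_0)$ is onto when $L$ is large.

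If $M<L$, we must check that the constraint at radius $M$ is inactive. For $\mathbf G_0$ and a direction $\mathbf x$, the MSE ratio at radius $L$ minus that at radius $M$ equals

$$\frac{L^2-M^2}{L^2M^2\,\|\mathbf x\|^2\,\mathbf T[\mathbf x]}\Big(L^2M^2\|\mathbf{Bx}\|^2\,\mathbf Q[\mathbf x]-V(\mathbf G_0)\,\mathbf T[\mathbf x]^2\Big).$$

By (19), the bracket is at least $(\tfrac12\gamma cM_0^2-s_0\kappa^2)\,\mathbf Q[\mathbf x]^2$, which is positive by (18). By compactness and (5), the set $\{\mathcal R\le\gamma\}$ coincides with $\mathcal C(0)$ near $\mathbf G_0$. When $M=L$ this is immediate.

Finally, suppose that a representable $\tilde{\mathcal R}$ is within $\eta$ of $\mathcal R$ on a box $\mathcal B$ centered at $\mathbf G_0$. Then $\{\mathbf G\in\mathcal B:\tilde{\mathcal R}(\mathbf G)\le\gamma+\eta\}$ satisfies (16) with $\epsilon=2\eta\kappa/\gamma$. Lemma 4 completes the proof. ∎

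The level $\gamma$ in (18) does not depend on $L$, and $\mathbf G_0$ tends to the least-squares estimator as $L\to\infty$. The obstruction therefore arises among estimators with bounded ratio regret.

## 6. EXAMPLES

*A two-parameter model.* Let

$$\mathbf Q=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad\mathbf T=\begin{bmatrix}2&1\\1&2\end{bmatrix},$$

and use the model 24 times. The matrices $\mathbf I,\mathbf Q,\mathbf T$ are independent. By Theorem 3, the difference regret is not representable for any $L$, and the ratio regret is not representable for large $L$. If the off-diagonal entries of $\mathbf T$ are set to zero, both become representable.

*Image deblurring.* Consider periodic images in white noise, as in [1]. Let the blur be a fixed nonnegative finite filter whose frequency response does not vanish. Take the smoothness weighting $\mathbf T=\mathbf I+\nabla^*\nabla$, where $\nabla$ is the discrete gradient.

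Both gains in (7) are continuous in the frequency and peak at zero. For a large enough image, the low frequencies therefore contain a passband of dimension 24. In this shift-invariant model, [1] reduces the design to estimators that are diagonal in frequency. For almost every small perturbation of $(\mathbf Q,\mathbf T)$, the commutation assumption behind that reduction fails. By Theorem 2, the ratio regret of almost every such perturbed model has no semidefinite representation for large $L$.

*Sums of Rayleigh quotients.* The argument also applies to the problem of maximizing a sum of two generalized Rayleigh quotients [15]. Take $\Psi(\mathbf A,\delta)=\mathbf A-\delta\mathbf T$ in Lemma 4, and use the construction of Section 4.2. For $m\ge24$ and almost all $\mathbf T,\mathbf P\succ0$, the convex function

$$\mathbf A\mapsto\max_{\mathbf x\ne\mathbf 0}\left\{\frac{\mathbf x^*\mathbf{Ax}}{\mathbf x^*\mathbf{Tx}}-\frac{\mathbf x^*\mathbf x}{\mathbf x^*\mathbf{Px}}\right\}$$

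then has no semidefinite representation.
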